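\documentclass[a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\let\mc=\mathcal
\def\ed{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title[Concentration at corners]{Concentration at corners for the mixed $L^2$-Wasserstein interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study dynamical optimal transport regularized by the squared $L^2$ norm of the time derivative of the density. On a planar polygon, and for any strength of the regularization, we prove that the interpolation is bounded for all positive Lipschitz data if and only if the polygon is convex. At each re-entrant corner the density is either continuous, or it blows up at least like a power of the distance at every intermediate time. This accounts for the concentration observed numerically by Natale and Todeschi [arXiv:2003.04558].
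\end{abstract}
\maketitle

\section{Introduction}

When optimal transport is used to reconstruct a physical quantity between two observations, one would like the reconstruction to be about as regular as the observations. On a non-convex domain this fails: shortest paths bend around the re-entrant corners, and the mass that follows them piles up there. A common remedy is to add a penalization to the dynamical formulation of Benamou and Brenier \cite{BB00}; see for example \cite{HMP,LCCS}. One of the simplest choices leads to the following problem. Given two densities $\rho_0,\rho_1$ on a domain $D$ and $\alpha>0$, solve
\begin{equation}\label{eq:pb}
\inf_{\rho,m}\left\{\int_0^1\!\!\int_D\frac{|m|^2}{2\rho}+\frac\alpha2|\partial_t\rho|^2\,;\ \partial_t\rho+\dv m=0,\ \rho(0)=\rho_0,\ \rho(1)=\rho_1\right\},
\end{equation}
where $m$ is tangent to $\partial D$. This is the mixed $L^2$-Wasserstein problem, introduced in \cite{BB01}. Unlike a congestion term, the penalization in \eqref{eq:pb} still defines a distance, and so it leaves the density at rest when $\rho_0=\rho_1$.

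Natale and Todeschi \cite[Section 8.2]{NT} solved \eqref{eq:pb} by mixed finite elements on a polygon with two re-entrant corners. They found that the density is smoother than without regularization but still concentrates at the corners, whereas a penalization of its spatial gradient removes this effect. A computation on a fixed mesh cannot distinguish a singularity from a high but finite peak, or from an artifact of the scheme. We therefore ask whether the solution of \eqref{eq:pb} is bounded.

To our knowledge this question has not been considered, even on convex domains. For $\alpha=0$ and $D$ convex, boundedness follows from McCann's displacement convexity \cite{McCann}. For penalizations of the form $\int\!\!\int f(\rho)$ there is a well developed theory on convex domains or on the torus. It includes $L^\infty$ bounds by flow interchange \cite{LS} and by displacement convexity \cite{GS,Porretta}, Sobolev estimates \cite{GMST}, and smoothness in the entropic case \cite{Porretta}. These results exploit the fact that $f$ penalizes large densities through a pointwise coupling. In \eqref{eq:pb} the coupling is $-\alpha\partial_t^2\rho$, so that at each point of $D$ the density solves an obstacle problem in time. There are also recent regularity results for optimal maps on non-convex planar domains \cite{MR,HL}, but they concern the Euclidean cost, for which mass is free to leave the domain.

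\subsection{Contributions and structure of the paper}

Our main result, Theorem \ref{th:main}, is an alternative which holds on every planar polygon, for positive Lipschitz data and every $\alpha>0$. At intermediate times the density is continuous up to the boundary, except possibly at some re-entrant corners. At each exceptional corner it blows up, in the mean square sense, at least like a negative power of the distance. This happens at all intermediate times, and the exponent in our bound depends only on the angle. If there is no exceptional corner, then the functional
\begin{equation}\label{eq:Ealpha}
\mc E_\alpha(\rho)\coloneqq\Ent(\rho)+\frac\alpha2\int_D|\nabla\rho|^2,\qquad\Ent(\rho)\coloneqq\int_D\rho\log\rho,
\end{equation}
is convex along the interpolation.

We use this convexity to show that blow-up does occur (Theorem \ref{th:occ}). On every non-convex polygon and for every $\alpha$, it occurs for an open set of data, which contains smooth densities arbitrarily close to a constant. It also occurs for all small $\alpha$ whenever the unregularized interpolations are singular. Finally, we prove that the scheme of \cite{NT} converges strongly for problem \eqref{eq:pb}, a point left aside there. In the cases above the computed peaks therefore grow without bound under mesh refinement. We do not determine the optimal blow-up exponent (see Remark \ref{rem:exp}).

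Section \ref{sec:not} fixes the notation, and Section \ref{sec:dyn} derives the optimality conditions. The alternative is stated in Section \ref{sec:main} and applied in Section \ref{sec:occ}. Section \ref{sec:fe} treats the discrete problem. The proof of Theorem \ref{th:main} is given in the appendix.

\section{Notation}\label{sec:not}

We denote by $D\subset\mathbb R^2$ a bounded connected open polygon with Lipschitz boundary. A vertex with interior angle $\omega$ is convex if $\omega<\pi$ and re-entrant if $\omega>\pi$. We set $I=(0,1)$, $\Omega=I\times D$ and $D_r(x)=D\cap B_r(x)$. The operators $\nabla$ and $\dv$ act in space, and a dot is a time derivative. By \emph{data} we mean two strictly positive Lipschitz functions $\rho_0,\rho_1$ on $\overline D$ with the same integral. We write
\[
\ell=(1-t)\rho_0+t\rho_1,\qquad w(t)=t(1-t),\qquad\Lambda(t)=|\log w(t)|^{1/2}.
\]
Constants $C_0,c_0>0$ are absolute, whereas $C,c>0$ may depend on $D$, $\alpha$, the data and fixed auxiliary choices. All may change from line to line.

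The following norms act on the time variable only, so that they turn a function on $\Omega$ into a function on $D$:
\[
\|f\|^2=\int_I|f|^2,\qquad\|f\|_w^2=\int_Iw|f|^2,\qquad[f]^2=\|f\|^2+\|\dot f\|_w^2,
\]
\[
N(f)^2=\big\||f|^2\big\|_{H^{-1}(I)}=\sup\Big\{\int_Ig|f|^2\,;\ g\in H^1_0(I),\ g\ge0,\ \|\dot g\|\le1\Big\}.
\]
As a supremum of seminorms, $N$ satisfies the triangle inequality, and $N(f)\le\|f\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:N}
\int_I|g||f_1||f_2|\le\|\dot g\|N(f_1)N(f_2),\qquad g\in H^1_0(I).
\end{equation}
We also have
\begin{equation}\label{eq:el}
\|\partial_t(wf)\|\le C_0[f],\qquad|f(t)|\le C_0\Lambda(t)[f],\qquad\|f\|_w+\int_I\Lambda|f|\le C_0N(f).
\end{equation}
The second bound follows from $|\int_{1/2}^t1/w|\le\Lambda(t)^2$, and the third from \eqref{eq:N} with $g=w^{2/3}$. Finally, an integration by parts gives
\begin{equation}\label{eq:ibp}
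\int_I\dot f\,\partial_t(wf)=[f]^2-\tfrac12\big(f(0)^2+f(1)^2\big),\qquad f\in H^1(I).
\end{equation}

\section{Dynamical formulation of the mixed problem}\label{sec:dyn}

Let $\mc C$ be the set of measures $\sigma=(\rho,m)$ on $\overline\Omega$ such that
\[
\langle\rho,\dot\zeta\rangle+\langle m,\nabla\zeta\rangle=\int_D\rho_1\zeta(1)-\rho_0\zeta(0),\qquad\forall\zeta\in C^1(\overline\Omega).
\]
With $K=\{(a,b)\in\mathbb R\times\mathbb R^2\,;\,a+|b|^2/2\le0\}$, the action is $\mc A(\sigma)=\sup_{q\in C(\overline\Omega;K)}\langle q,\sigma\rangle$. When it is finite, $\rho\ge0$, $m\ll\rho$ and $\mc A(\sigma)=\int|m|^2/2\rho$ \cite[Proposition 5.18]{San}. We set $\mc R(\sigma)=\frac12\int_\Omega\dot\rho^2$ if $\rho\in H^1(I;L^2(D))$, and $\mc R(\sigma)=+\infty$ otherwise. Problem \eqref{eq:pb} is then
\[
\min_{\sigma\in\mc C}\mc J(\sigma),\qquad\mc J\coloneqq\mc A+\alpha\mc R.
\]
The linear interpolation $\ell$, with the momentum given by a Neumann problem, has finite cost. A minimizer therefore exists by the direct method. Its density is unique by strict convexity, and we call it \emph{the interpolation}. If $\sigma$ is a minimizer, then $\alpha\sigma$ is a minimizer for the parameter $1$ and the data $\alpha\rho_0,\alpha\rho_1$. In the rest of this section we accordingly take $\alpha=1$.

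\subsection{Optimality conditions}
Let $H=H^1(D;L^2(I))$, and let $X$ be the space of $\zeta\in H$ for which the norm $\|\zeta\|_H+\|N(\nabla\zeta)\|_{L^4(D)}$ is finite.

\begin{proposition}\label{prop:opt}
Let $(\rho,m)$ be a minimizer. There exists $\phi\in X$ such that, with $p\coloneqq\nabla\phi$ and $u\coloneqq\phi+\dot\rho$, we have $m=\rho p$ and
\begin{align}
\int_\Omega m\cdot\nabla\zeta&=\int_\Omega\dot\rho\,\zeta,&&\forall\zeta\in X,\label{eq:CE}\\
\frac12\int_\Omega|p|^2z&\le\int_\Omega u\dot z,&&\forall z\in L^2(D;H^1_0(I))\text{ with }\rho+z\ge0.\label{eq:VI}
\end{align}
Moreover, the infimum of $\mc J$ is unchanged if one requires the momentum to be in $L^2(\Omega)$ and the density to have a positive lower bound.
\end{proposition}

\begin{proof}
Let $\mc K$ be the set of non-negative $\eta\in\ell+L^2(D;H^1_0(I))$. For $g\in H^*$ with $\langle g,1\rangle=0$, define
\[
\Psi(g)=\inf\Big\{\mc J(\eta,\mu)\,;\ \eta\in\mc K,\ \mu\in L^2(\Omega)^2,\ \int_\Omega\dot\eta\zeta-\mu\cdot\nabla\zeta=\langle g,\zeta\rangle\ \ \forall\zeta\in H\Big\}.
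\]
This function is convex and non-negative. It is also bounded near $0$. Indeed, on functions of time alone $g$ is represented by some $g_0\in L^2(I)$ with zero mean. For small $g$ we can take $\eta=\ell+|D|^{-1}\int_0^tg_0\ge\ell/2$, and obtain $\mu$ from the Lax--Milgram lemma. Hence $\Psi$ has a subgradient $-\phi\in H$ at $0$, which means that
\[
\mc J(\eta,\mu)+\int_\Omega\dot\eta\phi-\mu\cdot p\ge\Psi(0),\qquad\forall\eta\in\mc K,\ \mu\in L^2(\Omega)^2.
\]
Taking $\mu=\eta p\mathbf 1_{\{\eta\le k\}}$ and letting $k\to\infty$, we get
\[
\mc L(\eta)\coloneqq\int_\Omega\tfrac12\dot\eta^2+\phi\dot\eta-\tfrac12\eta|p|^2\ge\Psi(0),\qquad\forall\eta\in\mc K.
\]
In particular $\int_\Omega z|p|^2\le C$ for all $z\ge0$ in the unit ball of $L^2(D;H^1_0(I))$. Thus $|p|^2\in L^2(D;H^{-1}(I))$, that is, $\phi\in X$.

By \eqref{eq:N} applied to $\rho-\ell$, we have $\int_\Omega\rho|\nabla\zeta|^2\le C\|\zeta\|_X^2$. Both sides of \eqref{eq:CE} are therefore continuous on $X$. Smooth functions are dense in $X$, by the usual localization, translation and mollification; localization is allowed since $H\subset L^4(D;L^2(I))$. This proves \eqref{eq:CE}. Using it with $\zeta=\phi$, we find
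\[
\Psi(0)\ge\mc J(\rho,m)=\mc L(\rho)+\int_{\{\rho>0\}}\frac{|m-\rho p|^2}{2\rho}\ge\Psi(0).
\]
So $m=\rho p$, and $\rho$ minimizes $\mc L$ on $\mc K$, which gives \eqref{eq:VI}. The last claim follows from $\Psi(0)=\min\mc J$ by taking convex combinations with the linear interpolation.
\end{proof}

\subsection{Behaviour in time}
The optimality conditions imply that large values of the density at one time force large values at all intermediate times. We set
\[
\Phi(t,x)\coloneqq\int_0^t\phi(s,x)\ed s,\qquad n\coloneqq1+N(p)\in L^4(D).
\]

\begin{lemma}\label{lem:time}
The function $\Phi$ is continuous on $\overline\Omega$. For a.e.\ $x$, the function $\rho+\Phi$ is concave in time and
\begin{equation}\label{eq:HJ}
\partial_t^2(\rho+\Phi)=-\tfrac12|p|^2\quad\text{where }\rho>0.
\end{equation}
If $M\coloneqq\|\rho\|+C_1\in L^2(D)$, with $C_1\ge1$ a sufficiently large constant, then
\begin{equation}\label{eq:M}
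wM-C\le\rho\le6M,\qquad\|p\|_w^2\le4M,\qquad\int_Iw|\dot\rho||p|\le CMn.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:el}, the gradients of $\Phi(t,\cdot)$ and of $\|\phi\|_w$ are bounded by $C_0n\in L^4(D)$. By Morrey's embedding, $\|\phi\|_w$ is bounded and the functions $\Phi(t,\cdot)$ are equicontinuous. Since $\Phi\in C(\overline I;L^2(D))$, it follows that $\Phi$ is continuous.

Test \eqref{eq:VI} with $z=\mathbf 1_E(x)g(t)$, where $g$ runs through a countable dense family of test functions and $E$ is any measurable subset of $\{x\,;\,\rho(\cdot,x)+g\ge0\}$. For a.e.\ $x$ we obtain $\dot u+\frac12|p|^2\le0$ on $I$, with equality where $\rho>0$. As $u=\partial_t(\rho+\Phi)$, this gives the concavity and \eqref{eq:HJ}.

The function $f=\rho+\Phi+\max|\Phi|$ is concave and non-negative in time, so that $f\ge w\max_tf$ and $w|\dot f|\le f$. The first inequality and its integral over $I$ give the bounds on $\rho$. The second gives $w|u|\le CM$, whence
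\[
\int_Iw|\dot\rho||p|\le CM\int_I|p|+\|\phi\|_w\|p\|_w\le CMn.
\]
Finally, the choice $g=w$ gives $\frac12\|p\|_w^2\le\int_Iu\dot w\le2\int_I\rho+C$.
\end{proof}

\section{Regularity and concentration}\label{sec:main}

We can now state the main result, for an arbitrary $\alpha>0$.

\begin{theorem}\label{th:main}
Let $(\rho,m)=(\rho,\rho p)$ solve problem \eqref{eq:pb}. There is a possibly empty set $\mc V$ of re-entrant vertices of $D$ with the following properties.
\begin{enumerate}
\item The density is continuous on $I\times(\overline D\setminus\mc V)$, and bounded on $I\times Z$ for every compact set $Z\subset\overline D\setminus\mc V$.
\item Let $v\in\mc V$ have interior angle $\omega$, and let $\beta=c_0|\sin\omega|$, where $c_0>0$ is an absolute constant. Then, for all $t\in I$ and $0<r<1$,
\begin{equation}\label{eq:blow}
\Big(\frac1{r^2}\int_{D_r(v)}\rho(t,x)^2\ed x\Big)^{1/2}\ge c\,t(1-t)\,r^{-\beta}-C.
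\end{equation}
\item If $\mc V=\emptyset$, then $t\mapsto\mc E_\alpha(\rho(t))$ is finite and convex on $[0,1]$. Moreover $\nabla m=\sqrt\rho\,S+p\otimes\nabla\rho$ for a matrix field $S$ such that
\begin{equation}\label{eq:global}
\int_\Omega w|S|^2+2\int_I\mc E_\alpha(\rho(t))\ed t\le\mc E_\alpha(\rho_0)+\mc E_\alpha(\rho_1).
\end{equation}
\end{enumerate}
\end{theorem}

Functions in $H^1(D)$ belong to every $L^q(D)$ with $q<\infty$, so they cannot satisfy \eqref{eq:blow}. Hence $\mc V=\emptyset$ is equivalent to each of the following: $\rho$ is bounded; $\rho(t)\in H^1(D)$ for one $t\in I$; $\mc E_\alpha$ is convex along $\rho$.

The proof is postponed to the appendix. It is based on a Bochner inequality with the time weight $w$, to which the flat sides of $D$ do not contribute. Several of its tools are borrowed. Sobolev estimates for degenerate convex problems by translations are developed in \cite{SanDual,GMST}. The use of the heat flow as a variation comes from \cite{OW,DS,LS}. The decay and growth arguments are in the tradition of Morrey's Dirichlet growth theorem \cite{Morrey} and of Saint-Venant's principle \cite{Toupin}.

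\begin{remark}[The functional $\mc E_\alpha$]
The heat equation is the gradient flow of the entropy for the Wasserstein metric, and of the Dirichlet energy for the $L^2$ metric. It is therefore, formally, the gradient flow of $\mc E_\alpha$ for the mixed metric. This explains why \eqref{eq:Ealpha} takes the place of the entropy here.
\end{remark}

\begin{remark}[The exponent]\label{rem:exp}
The following is only a heuristic. Near a point of $\mc V$, the leading terms of the optimality system for $\alpha=1$ are $\dv(\rho\nabla\phi)=0$ and $-\ddot\rho=\frac12|\nabla\phi|^2$. They are solved by $\rho=\frac14w|\nabla\phi|^2$, with $\phi$ independent of time and $4$-harmonic. The homogeneous $4$-harmonic functions in a sector \cite{Aronsson} then suggest the exponent
\[
\beta_*=\frac2{2+\sqrt{1+3\pi^2/(\omega-\pi)^2}}.
\]
We do not prove this. The exponent in \eqref{eq:blow} has the same order as $\beta_*$ when $\omega\to\pi$.
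\end{remark}

\section{Occurrence of concentration}\label{sec:occ}

We now show that $\mc V$ can be non-empty on any non-convex polygon. Given a Lipschitz function $f$ with zero mean, let $\psi_f\in H^1(D)$ solve $-\Delta\psi_f=f$ with homogeneous Neumann conditions. If $D$ has a re-entrant vertex, those $f$ for which $\psi_f\in H^2(D)$ form a proper subspace. In fact, a radial cut-off of the classical singular function $r^{\pi/\omega}\cos(\pi\theta/\omega)$ \cite{Grisvard} is not in $H^2(D)$, although its Laplacian is smooth. Below, the entropy of a measure which is not absolutely continuous is $+\infty$.

\begin{theorem}\label{th:occ}
The following statements hold.
\begin{enumerate}
\item Let $\alpha>0$, let $\bar\rho>0$ be a constant, and suppose that $\psi_f\notin H^2(D)$. Then the interpolation between $\bar\rho$ and $\bar\rho+\varepsilon f$ is unbounded for all sufficiently small $\varepsilon>0$.
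\item For each $\alpha>0$, the set of data with unbounded interpolation is open for the Lipschitz norm.
\item Suppose that for every minimizer $(\rho^*,m^*)$ of $\mc A$ on $\mc C$ there is $t\in I$ with
\[
\Ent(\rho^*(t))>(1-t)\Ent(\rho_0)+t\Ent(\rho_1).
\]
Then the interpolation is unbounded for all sufficiently small $\alpha>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), write $\psi=\psi_f$. We compare with the competitor $(\ell,\varepsilon\nabla\psi)$, which minimizes $\mc R$ on $\mc C$. This gives $\rho\to\bar\rho$ in $L^2(\Omega)$ as $\varepsilon\to0$, and
\[
\limsup_{\varepsilon\to0}\ \bar\rho\int_\Omega|V_\varepsilon|^2\le\int_D|\nabla\psi|^2,\qquad V_\varepsilon\coloneqq\sqrt\rho\,p/\varepsilon.
\]
By the continuity equation, any weak limit $V$ of $V_\varepsilon$ satisfies $\int_\Omega\sqrt{\bar\rho}\,V\cdot\nabla\zeta=\int_Df\zeta$ for all $\zeta\in C^1(\overline D)$, and hence for $\zeta=\psi$. We then have equality in the Cauchy--Schwarz inequality, so that $\sqrt{\bar\rho}\,V=\nabla\psi$.

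Suppose that $\mc V=\emptyset$ along a sequence $\varepsilon\to0$. Since $\bar\rho$ minimizes the entropy at fixed mass and $\mc E_\alpha(\bar\rho+\varepsilon f)=\mc E_\alpha(\bar\rho)+O(\varepsilon^2)$, inequality \eqref{eq:global} gives
\[
\int_\Omega w|S|^2+|\nabla\rho|^2\le C\varepsilon^2,
\]
with $C$ independent of $\varepsilon$. Take $g\in C_c^\infty(0,\infty)$ with $g(\bar\rho)=1$. Then $g(\rho)m/\varepsilon\to\nabla\psi$ in distributions, and
\[
\nabla\frac{g(\rho)m}\varepsilon=g(\rho)\sqrt\rho\,\frac S\varepsilon+\frac{g(\rho)+\rho g'(\rho)}{\sqrt\rho}\,V_\varepsilon\otimes\nabla\rho.
\]
The first term is bounded in $L^2(w\ed t\ed x)$, and the second tends to zero in $L^1(\Omega)$. Hence $\psi\in H^2(D)$, a contradiction.

For the other two points we need to correct the endpoints of a path. Let $0<\delta<1$, and let $\sigma'$ join two densities $\rho_0',\rho_1'\ge0$ such that
\begin{equation}\label{eq:close}
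\rho_i'\le(1+\delta/2)\rho_i,\qquad\|\rho_i'-\rho_i\|_{L^2(D)}\le\delta,\qquad i=0,1.
\end{equation}
If $\ell'$ is their linear interpolation, then $\eta=\ell-(1-\delta)\ell'$ satisfies $\eta\ge\delta\ell/2$ and $\|\dot\eta\|_{L^2}\le C\delta$. Let $\psi$ now solve the Neumann problem $-\Delta\psi=\dot\eta$. Then $\sigma=(1-\delta)\sigma'+(\eta,\nabla\psi)$ belongs to $\mc C$, and
\begin{equation}\label{eq:glue}
\mc A(\sigma)\le\mc A(\sigma')+C\delta,\qquad\mc R(\sigma)^{1/2}\le\mc R(\sigma')^{1/2}+C\delta.
\end{equation}
Here $C$ depends only on $D$ and on upper and lower bounds for the data.

For (2), let $(\rho_0^j,\rho_1^j)\to(\rho_0,\rho_1)$ in the Lipschitz norm, and suppose that the minimizers $\sigma^j$ have bounded densities. Applying \eqref{eq:glue} with the data $(\rho^j_0,\rho^j_1)$, we get $\limsup\mc J(\sigma^j)\le\min_{\mc C}\mc J$. So $\rho^j$ converges weakly in $H^1(I;L^2(D))$ to the interpolation $\rho$ of the limit data. By the convexity of $\mc E_\alpha$, the sequence $\rho^j(1/2)$ is bounded in $H^1(D)$. Hence $\rho(1/2)\in H^1(D)$, and $\rho$ is bounded.

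For (3), we first check that $\min\mc J\to\min\mc A$ as $\alpha\to0$. Since $D$ is Lipschitz, there is a smooth vector field $Y$ such that $\mathrm{id}+\varepsilon Y$ maps $\overline D$ into $D$ for small $\varepsilon>0$. Push a minimizer of $\mc A$ forward by this map. Then mollify it in space, at a scale smaller than $\varepsilon$ and than the distance from its support to $\partial D$. The resulting path $\sigma'$ satisfies $\mc R(\sigma')<\infty$ and $\mc A(\sigma')\le(1+C\varepsilon)\min\mc A$. Its endpoints have the same mass as the data, and $\rho_i'\le(1+C\varepsilon)\rho_i$. For any $\delta$ they thus satisfy \eqref{eq:close} when $\varepsilon$ is small, and the claim follows from \eqref{eq:glue}.

Suppose now that the interpolation is bounded along a sequence $\alpha\to0$. Curves of bounded action are equicontinuous, so a subsequence converges weakly, at every time, to a minimizer $(\rho^*,m^*)$ of $\mc A$. The convexity of $\mc E_\alpha$ and the lower semicontinuity of the entropy give $\Ent(\rho^*(t))\le(1-t)\Ent(\rho_0)+t\Ent(\rho_1)$ for all $t$, contrary to the assumption.
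\end{proof}

Since a polygon without re-entrant vertices is convex, we obtain the following characterization.

\begin{corollary}
Fix $\alpha>0$. The following are equivalent: $D$ is convex; the interpolation is bounded for all data; $\mc E_\alpha$ is convex along the interpolation for all data.
\end{corollary}

\begin{remark}[The non-convex test]
Point (3) covers the situation described in \cite[Section 8.2]{NT}, where the unregularized interpolation puts mass on a segment. Our threshold on $\alpha$ is not explicit, so we make no claim about the particular value used there. With the $H^1$ regularization of \cite{NT}, on the other hand, $\rho(t)\in H^1(D)$ for a.e.\ $t$, which excludes \eqref{eq:blow}.
\end{remark}

\section{Discrete formulation and convergence}\label{sec:fe}

We recall the scheme of \cite{NT} with piecewise linear dual variables. Consider shape-regular triangulations of $D$ of size $h$, and partitions of $I$ of size $\tau$. Let $Q_h$ be the space of piecewise constants, and $V_h$ the space $\mc{RT}_0$ or $\mc{BDM}_1$ with zero normal trace. The set $\mc C_{h,\tau}$ consists of the pairs $(\rho,m)$ such that:
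\begin{enumerate}
\item $\rho$ is continuous and piecewise affine in time, with values in $Q_h$, and it joins the cell averages of $\rho_0$ and $\rho_1$;
\item $m$ is piecewise constant in time, with values in $V_h$, and $\dot\rho+\dv m=0$.
\end{enumerate}
The discrete action $\mc A_{h,\tau}(\sigma)$ is the supremum of $\langle q,\sigma\rangle$ over the $K$-valued functions $q$ which, on each space-time cell, are constant in time and affine in space. For $\alpha=0$, weak convergence was proved in \cite{NT} using the framework of \cite{Lav}.

\begin{proposition}
Let $\alpha>0$, and let $\sigma_{h,\tau}$ minimize $\mc A_{h,\tau}+\alpha\mc R$ on $\mc C_{h,\tau}$, with or without the constraint that the density be non-negative. As $h,\tau\to0$, its density $\rho_{h,\tau}$ converges to the interpolation $\rho$ strongly in $H^1(I;L^2(D))$. In particular, if $\mc V\neq\emptyset$, then $\max_D\rho_{h,\tau}(t)\to\infty$ for every $t\in I$.
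\end{proposition}

\begin{proof}
Let $(\eta,\mu)\in\mc C$ have finite cost, with $\mu\in L^2$ and $\eta\ge c>0$. Let $\eta_{h,\tau}$ interpolate the cell averages of $\eta$ at the time nodes. Then $\eta_{h,\tau}\ge c$ and $\eta_{h,\tau}\to\eta$ in $H^1(I;L^2(D))$. By density and the uniform inf-sup condition for $(V_h,Q_h/\mathbb R)$ \cite{BBF}, there are discrete momenta $\mu_{h,\tau}\to\mu$ in $L^2(\Omega)$ with $\dv\mu_{h,\tau}=-\dot\eta_{h,\tau}$. Since $\mc A_{h,\tau}\le\mc A$, the last part of Proposition \ref{prop:opt} yields
\begin{equation}\label{eq:limsup}
\limsup\big(\mc A_{h,\tau}+\alpha\mc R\big)(\sigma_{h,\tau})\le\min\mc J.
\end{equation}

Thus $\rho_{h,\tau}$ is bounded in $H^1(I;L^2(D))$. On each cell $T$, choose $q=(-\frac12,m_{h,\tau}/\max_T|m_{h,\tau}|)$, with $0/0=0$. The equivalence of norms on affine functions then shows that $m_{h,\tau}$ is bounded in $L^1(\Omega)$. Any weak limit $\sigma$ belongs to $\mc C$. For $q\in C(\overline\Omega;K)$, the cell averages of $q$ take values in $K$ and converge uniformly to $q$, so that $\mc A(\sigma)\le\liminf\mc A_{h,\tau}(\sigma_{h,\tau})$. As $\mc R$ is also lower semicontinuous, \eqref{eq:limsup} implies that $\sigma$ is the minimizer and that $\mc R(\sigma_{h,\tau})\to\mc R(\sigma)$. The convergence of the density is therefore strong. The last claim follows from \eqref{eq:blow}.
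\end{proof}

\appendix
\section{Proof of Theorem \ref{th:main}}

Since $\mc E_1(\alpha\rho)-\alpha\mc E_\alpha(\rho)$ depends only on the mass of $\rho$, we may assume $\alpha=1$. We use the notation of Section \ref{sec:dyn}.

\subsection{A weighted Bochner inequality}

A disc $B$ centred in $\overline D$ is called \emph{flat} if $D\cap B$ is either $B$ or the intersection of $B$ with a half-plane. In the second case we extend $\rho$, $\phi$ and the data to $B$ by even reflection. Then \eqref{eq:CE} and \eqref{eq:VI} hold on $I\times B$, for test functions compactly supported in $B$.

\begin{lemma}\label{lem:boch}
We have $\nabla m=\sqrt\rho\,S+p\otimes\nabla\rho$, where $S=0$ on $\{\rho=0\}$, and the function
\[
Q\coloneqq\|S\|_w^2+[\nabla\rho]^2
\]
is integrable outside any neighbourhood of the vertices. For $\gamma\in C^2([0,1])$ with $0\le\gamma\le w$, set
\begin{gather*}
G_\gamma\coloneqq\int_I\Big(\gamma|S|^2+\gamma|\nabla\dot\rho|^2-\frac{\ddot\gamma}2|\nabla\rho|^2+\dot\gamma\,p\cdot\nabla\rho\Big)+\frac{\dot\gamma(1)}2|\nabla\rho_1|^2-\frac{\dot\gamma(0)}2|\nabla\rho_0|^2,\\
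F\coloneqq\sqrt\rho\,\big(Sp-(\tr S)p\big)-\dot\rho\,p.
\end{gather*}
Then, for every Lipschitz $\chi\ge0$ vanishing near the vertices,
\begin{equation}\label{eq:boch}
\int_D\chi\,G_\gamma\le-\int_\Omega\gamma\,F\cdot\nabla\chi.
\end{equation}
The same inequality holds on a flat disc, for compactly supported $\chi$.
\end{lemma}

\begin{proof}
By a partition of unity it suffices to consider a flat disc, and $0\le\chi\le1$. For a unit vector $e$ and small $h>0$, write
\[
\delta f(x)=\frac{f(x+he)-f(x)}h,\qquad\bar f(x)=\frac{f(x+he)+f(x)}2.
\]
Both $z=h\gamma\chi\,\delta\rho$ and $-z(\cdot-he)$ are admissible in \eqref{eq:VI}, because the perturbed densities are convex combinations of values of $\rho$. Adding the two inequalities, we get
\[
\iint\chi\,\delta u\,\partial_t(\gamma\,\delta\rho)\le\iint\chi\gamma\,\delta\rho\;\bar p\cdot\delta p.
\]
On the other hand, \eqref{eq:CE} gives $\iint\delta m\cdot\nabla(\gamma\chi\,\delta\phi)=\iint\gamma\chi\,\delta\dot\rho\,\delta\phi$, where $\delta m=\bar\rho\,\delta p+\bar p\,\delta\rho$. When we combine these relations, the terms $\gamma\chi\,\delta\dot\rho\,\delta\phi$ cancel and we obtain
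\begin{equation}\label{eq:dq}
\iint\chi\Big(\gamma\bar\rho|\delta p|^2+\delta\dot\rho\,\partial_t(\gamma\,\delta\rho)+\dot\gamma\,\delta\phi\,\delta\rho\Big)\le-\iint\gamma\,\delta\phi\;\delta m\cdot\nabla\chi.
\end{equation}

Take first $\gamma=w$ and $\chi=\xi^2$. By \eqref{eq:N}, \eqref{eq:el} and \eqref{eq:M},
\begin{equation}\label{eq:tri}
\int_Iw|\delta\phi||\delta m|\le C_0N(\delta\phi)\Big(\bar M^{1/2}\|\sqrt{\bar\rho}\,\delta p\|_w+N(\bar p)[\delta\rho]\Big).
\end{equation}
The functions $N(\delta\phi)$, $N(\bar p)$ and $\bar M^{1/2}$ are bounded in $L^4$. By \eqref{eq:ibp} and Young's inequality it follows that
\[
\int\xi^2\big(\|\sqrt{\bar\rho}\,\delta p\|_w^2+[\delta\rho]^2\big)\le C,
\]
uniformly in $h$. Hence $[\partial_e\rho]\in L^2_{loc}$ and $[\delta\rho-\partial_e\rho]\to0$ in $L^2_{loc}$. Along a subsequence, $\sqrt{\bar\rho}\,\delta p$ converges weakly in the weighted $L^2$ space to some $S_e$, and $\partial_em=\sqrt\rho\,S_e+p\,\partial_e\rho$.

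We now let $h\to0$ in \eqref{eq:dq} for general $\gamma$ and $\chi$. On the left we integrate $\dot\gamma\,\delta\rho\,\delta\dot\rho$ by parts in time; the first term is then lower semicontinuous, and the others converge. On the right we use that $N(\delta\phi-\partial_e\phi)$, $N(\bar p-p)$ and $\max_t|\sqrt{\bar\rho}-\sqrt\rho|$ tend to zero in $L^4_{loc}$. By the bounds behind \eqref{eq:tri}, this side converges to $-\iint\gamma\,\partial_e\phi\,\partial_em\cdot\nabla\chi$. Setting $S_e=0$ on $\{\rho=0\}$ only decreases the left-hand side.

Summing over the two coordinate directions gives \eqref{eq:boch} with the flux $\sqrt\rho\,Sp+(p\cdot\nabla\rho)p$. This equals $F$, since $\sqrt\rho\tr S+p\cdot\nabla\rho=\dv m=-\dot\rho$.
\end{proof}

By \eqref{eq:el}, $\int_I|p||\nabla\rho|\le C_0nQ^{1/2}$. Together with \eqref{eq:M}, this gives
\begin{equation}\label{eq:bounds}
|G_\gamma|\le C(Q+n^2),\qquad G_w\ge\tfrac12Q-Cn^2,\qquad\int_Iw|F|\le C_0MQ^{1/2}+CMn.
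\end{equation}
Taking $\chi=\xi^2$ in \eqref{eq:boch}, where $0\le\xi\le1$ vanishes near the vertices, we deduce
\begin{equation}\label{eq:cacc}
\int_D\xi^2Q\le C+C\int_DM^2|\nabla\xi|^2.
\end{equation}

We call a vertex \emph{regular} if $\|\nabla\rho\|$ is square integrable near it, and we define $\mc V$ as the set of the remaining vertices. Near a regular vertex $v$ we have $M\in H^1$. By the two-dimensional Hardy inequality, $M/(r\log r)$ is square integrable there, where $r=|x-v|$. Let $\xi_\varepsilon$ be $0$ for $r<\varepsilon^2$, be $1$ for $r>\varepsilon$, and be affine in $\log r$ in between. Then $M\nabla\xi_\varepsilon\to0$ in $L^2$. By \eqref{eq:cacc}, $Q$ is integrable near $v$. By \eqref{eq:bounds}, inequality \eqref{eq:boch} therefore holds as soon as $\chi$ vanishes near $\mc V$.

\subsection{Estimates on circles}

Let $\Gamma_r$ be either a circle of radius $r$ inside a concentric flat disc, or the arc $\overline D\cap\partial B_r(v)$ around a vertex $v$ of angle $\omega$. We take $r$ small, and denote by $\theta$ the polar angle and by $\nu$ the radial unit vector. We define $M_r=\max_{\Gamma_r}M$ and
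\[
Q_r=r^2\!\int_{\Gamma_r}\!Q\ed\theta,\quad n_r=r\!\int_{\Gamma_r}\!n\ed\theta,\quad F_r=r\!\int_{\Gamma_r}\!\int_IwF\cdot\nu\ed t\ed\theta,\quad S_r(t)^2=r^2\!\int_{\Gamma_r}\!|S|^2\ed\theta.
\]
Note that $\int_IwS_r^2\le Q_r$, and that the oscillation of $M$ on $\Gamma_r$ is at most $C_0Q_r^{1/2}$.

For a.e.\ $(t,r)$, the functions $\rho$ and $m$ are absolutely continuous on $\Gamma_r$. If $0<a\le\min_{\Gamma_r}\rho(t,\cdot)$, then so is $p=m/\rho$, with $\partial_\theta p=rS\nu^\perp/\sqrt\rho$. Hence $a\int|\partial_\theta p|^2\ed\theta\le S_r^2$. At the two ends of an arc, $p$ is tangent to $\partial D$, because the normal component of the reflected field $m(t)\in W^{1,1}_{loc}$ is odd. The two sides are not parallel, and so $|\sin\omega|\max|p|\le2\int|\partial_\theta p|\ed\theta$. Therefore
\begin{equation}\label{eq:turn}
a\int_{\Gamma_r}|p|^2\ed\theta\le\frac{C_0S_r^2}{\sin^2\omega}\qquad\text{on an arc.}
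\end{equation}
Using this on arcs, and Wirtinger's inequality on circles, we obtain in both cases
\begin{equation}\label{eq:wirt}
a\,\Big|\int_{\Gamma_r}p\wedge\partial_\theta p\ed\theta\Big|\le CS_r^2.
\end{equation}

\begin{lemma}\label{lem:flux}
For a.e.\ small $r$ such that $r^2\int_{\Gamma_r}n^4\ed\theta\le1$,
\[
|F_r|\le C\big(Q_r+Q_r^{3/4}M_r^{1/2}|\log r|^{1/4}+r^{1/2}M_r\big).
\]
\end{lemma}

\begin{proof}
We have $F\cdot\nu=-\sqrt\rho\,p\wedge S\nu^\perp-\dot\rho\,p\cdot\nu$. By \eqref{eq:M}, the second term contributes at most $CM_rn_r\le Cr^{1/2}M_r$. For the first, let $a(t)$ and $\kappa(t)$ be the minimum and the oscillation of $\rho(t,\cdot)$ on $\Gamma_r$. Where $\rho>0$ we have $0\le\sqrt\rho-a/\sqrt\rho\le\sqrt\kappa$. Using \eqref{eq:wirt} when $a>0$, we get
\[
\Big|r\int_{\Gamma_r}\sqrt\rho\,p\wedge S\nu^\perp\ed\theta\Big|\le CS_r^2+S_r\Big(\kappa\int_{\Gamma_r}|p|^2\ed\theta\Big)^{1/2}.
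\]
By \eqref{eq:el}, $\kappa\le C_0\Lambda Q_r^{1/2}$. Moreover $\Lambda\le2|\log r|^{1/2}$ where $w\ge r^4$, and $w\Lambda\le C_0rw^{2/3}$ elsewhere. Consequently
\[
\int_{\Gamma_r}\int_Iw\Lambda|p|^2\ed t\ed\theta\le C_0M_r|\log r|^{1/2}+C_0r\int_{\Gamma_r}n^2\ed\theta\le C_0M_r|\log r|^{1/2}.
\]
We conclude by integrating in time with the weight $w$ and applying the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Continuity}

We prove point (1). Let $Z\subset\overline D\setminus\mc V$ be compact and contain all regular vertices. For large real $k$, set
\[
T(k)=\sup_{x\in Z}\int_{D_{e^{-k}}(x)}Q<\infty.
\]
Let $f$ be either $M$ or the $L^2(I)$-valued function $\rho$, and let $f^{(k)}(x)$ be its mean on $D_{e^{-k}}(x)$. Summing the $L^1$ Poincar\'e inequality over successive scales, we find for $k\le k'\le2k$ and $x\in Z$
\begin{equation}\label{eq:means}
|f^{(k')}(x)-f^{(k)}(x)|\le C\int_{D_{Ce^{-k}}(x)}\frac{Q(y)^{1/2}}{e^{-k'}+|x-y|}\ed y\le C\big(kT(k/2)\big)^{1/2}.
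\end{equation}
We claim that, for $0\le b<1$,
\begin{equation}\label{eq:boot}
T(k)=O(k^{-b})\quad\Longrightarrow\quad T(k)=O(k^{-b-1/4}).
\end{equation}

Under the hypothesis, \eqref{eq:means} gives $M^{(k)}\le Ck^{(1-b)/2}$ on $Z$. Fix $x\in Z$ and a large $k$. We distinguish two cases:
\begin{enumerate}
\item if a vertex lies within $e^{-3k}$ of $x$, then it is regular, and we use the arcs around it with $e^{-2k}<r<e^{-k}$;
\item otherwise $B_{e^{-4k}}(x)$ is flat, and we use the circles around $x$ with $e^{-5k}<r<e^{-4k}$.
\end{enumerate}
In both cases the sector or disc $U_r$ enclosed by $\Gamma_r$ contains $D_{e^{-5k}}(x)$. The range of radii has measure $k$ with respect to $\mathrm dr/r$. Over this range the integral of $Q_r$ is at most $2T(k)$, and that of $r^2\int_{\Gamma_r}n^4\ed\theta$ is at most $C$. For a set of radii of positive measure we thus have
\[
Q_r\le Ck^{-1-b},\qquad r^2\int_{\Gamma_r}n^4\ed\theta\le1.
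\]
The means of $M$ on $\Gamma_r$ and on $U_r$ differ by at most $CT(k)^{1/2}$, so that $M_r\le Ck^{(1-b)/2}$ for these radii. Letting $\chi$ tend to the indicator function of $U_r$ in \eqref{eq:boch}, we obtain for a.e.\ $r$
\[
\frac12\int_{U_r}Q\le|F_r|+C\int_{U_r}n^2\le|F_r|+Cr.
\]
Lemma \ref{lem:flux} now gives
\[
T(5k)\le Ck^{-\frac34(1+b)+\frac14(1-b)+\frac14}=Ck^{-b-1/4},
\]
which proves \eqref{eq:boot}.

We apply \eqref{eq:boot} with $b=0,\frac14,\frac12,\frac34,\frac78$, and obtain $T(k)=O(k^{-9/8})$. By \eqref{eq:means}, the continuous functions $\rho^{(k)}$ converge uniformly on $Z$. Thus $\rho$ is continuous from $\overline D\setminus\mc V$ to $L^2(I)$, and by \eqref{eq:M} it is bounded on $I\times Z$. For concave functions, convergence in $L^2(I)$ implies locally uniform convergence on $I$. Point (1) then follows from Lemma \ref{lem:time}.

\subsection{Convex vertices}

We show that $\mc V$ contains only re-entrant vertices. Let $v$ be convex, and let $R$ be so small that $\Sigma=D_R(v)$ is a sector whose closure contains no other vertex. Let $P_s$ be the Neumann heat semigroup of $\Sigma$, and $h_s$ its symmetric Markov kernel. Since $\Sigma$ is convex,
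\begin{equation}\label{eq:BE}
|\nabla P_sf|^2\le P_s|\nabla f|^2\quad\forall f\in H^1(\Sigma),\qquad\int_\Sigma h_s(x,y)|x-y|^2\ed y\le4s.
\end{equation}
The first inequality is the Bakry--\'Emery estimate \cite[Section 6]{AGS}. The second holds because $|x-\cdot|^2$ has Laplacian $4$ and a non-negative normal derivative. We now write $\delta f=f(y)-f(x)$ and $\bar f=(f(x)+f(y))/2$, and we set
\[
\mc D_s(f,g)\coloneqq\frac1s\int_{I\times\Sigma}f\,(g-P_sg)=\frac1{2s}\int_\Sigma\int_\Sigma h_s(x,y)\int_I\delta f\,\delta g.
\]
By the spectral theorem, as $s\to0$, $\mc D_s(f,f)$ increases to $\int|\nabla f|^2$ if $f\in H^1(\Sigma;L^2(I))$, and to $+\infty$ otherwise.

Let $\chi=\xi^2$, where $\xi\in C_c^\infty(B_R(v);[0,1])$ equals $1$ near $v$. Set $\eta=\chi\rho$ and $g=w\,m\cdot\nabla\chi$. By \eqref{eq:el} and \eqref{eq:M}, $\|w\nabla m\|^2\le C_0MQ$. By point (1), $M$ is bounded on the support of $\nabla\chi$, so that $g\in H^1(\Sigma;L^2(I))$.

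The function $z=w(P_s\eta-\eta)\mathbf 1_\Sigma$ is admissible in \eqref{eq:VI}. The function $\zeta=w\chi(\phi-P_s\phi)$ belongs to $X$, since $N(\nabla P_s\phi)^2\le P_s(N(p)^2)$ by \eqref{eq:BE}. Using in turn \eqref{eq:VI}, \eqref{eq:BE}, the convexity of $|\cdot|^2$ and \eqref{eq:CE}, we get
\begin{align*}
s\,\mc D_s\big(u,\partial_t(w\eta)\big)&\le\frac12\iint w\eta\big(|p|^2-P_s|p|^2\big)\le\frac12\iint w\eta\big(|p|^2-|\nabla P_s\phi|^2\big)\\
&\le\iint w\chi\,m\cdot\nabla(\phi-P_s\phi)=s\,\mc D_s(\phi,w\dot\eta-g).
\end{align*}
Since $u=\phi+\dot\rho$, this implies
\begin{equation}\label{eq:heat}
\mc D_s\big(\dot\rho,\partial_t(w\eta)\big)\le-\mc D_s(\phi,\dot w\eta+g)\le C+C\,\mc D_s(\eta,\eta)^{1/2}.
\end{equation}

To bound the left-hand side from below, let $L=1+\|\bar\rho\|_{H^1(I)}$. Integrating $\delta\dot\rho\,\dot w\bar\rho$ by parts, we see that
\[
\Big|\int_I\delta\dot\rho\,\partial_t(w\bar\rho)\Big|\le CL\big([\delta\rho]+|x-y|\big).
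\]
We have $\delta\eta=\bar\chi\,\delta\rho+\bar\rho\,\delta\chi$ and $|\delta\chi|\le C\bar\chi^{1/2}|x-y|$. So \eqref{eq:ibp} and Young's inequality give
\[
\int_I\delta\dot\rho\,\partial_t(w\,\delta\eta)\ge\tfrac12\bar\chi[\delta\rho]^2-CL^2|x-y|^2\ge\tfrac14\|\delta\eta\|^2-CL^2|x-y|^2.
\]
By \eqref{eq:BE} and $\rho\in L^2(D;H^1(I))$, the left-hand side of \eqref{eq:heat} is at least $\frac14\mc D_s(\eta,\eta)-C$. Hence $\mc D_s(\eta,\eta)$ is bounded as $s\to0$, and $v$ is regular.

\subsection{Blow-up}

Let $v\in\mc V$ have angle $\omega>\pi$. The next lemma expresses the mechanism of the blow-up: a large density requires a large velocity, and the velocity has to turn between the two sides of the corner.

\begin{lemma}\label{lem:turn}
For a.e.\ small $r$, on the arc $\Gamma_r$ around $v$,
\[
M_r\le\frac{C_0}{|\sin\omega|}Q_r^{1/2}+C(1+n_r).
\]
\end{lemma}

\begin{proof}
We may assume that $M\ge M_r/2$ on $\Gamma_r$, since otherwise $M_r\le C_0Q_r^{1/2}$. We may also assume that $\lambda\coloneqq M_r/40$ exceeds a large constant depending on the data. By \eqref{eq:M}, we can thus arrange that
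\[
\lambda\ge\max\ell,\qquad\lambda\ge4\max|\Phi|,\qquad\rho\ge4\lambda\ \text{ on }[\tfrac13,\tfrac23]\times\Gamma_r.
\]
Set $\eta=(\rho-2\lambda)_+$. We will use twice that the Dirichlet Green function of any subinterval of $I$ is bounded by $w$ in each variable.

\emph{Step 1.} For a.e.\ $x\in\Gamma_r$, let $J$ be the component of $\{t\,;\,\rho(t,x)>3\lambda\}$ which contains $1/2$. At its endpoints $\rho=3\lambda$. By \eqref{eq:HJ},
\[
\tfrac12\int_Jw|p|^2\ge\rho(\tfrac12,x)-3\lambda-2\max|\Phi|\ge\lambda/2.
\]
Since $\eta\ge\lambda$ on $J$, we obtain $\int_Iw\eta|p|^2\ge\lambda^2$.

\emph{Step 2.} By point (1), the set $\{\rho>0\}$ is open in $\Omega$, and $\nabla p=S/\sqrt\rho$ is locally square integrable on it. We can therefore differentiate \eqref{eq:HJ} in space. For a.e.\ $x$, the function $y=\nabla(\rho+\Phi)(\cdot,x)$ satisfies $\ddot y=-S^Tp/\sqrt\rho$ where $\rho>0$.

Suppose that $x\in\Gamma_r$ and $\rho(t,x)>2\lambda$, and let $J$ now be the smallest interval containing $t$ and $[\frac13,\frac23]$. By the concavity of $\rho+\Phi$, we have $\rho\ge\lambda$ on $J$. Hence, by \eqref{eq:M},
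\[
\int_Jw|\ddot y|\le\lambda^{-1/2}\|S\|_w\|p\|_w\le C_0\|S\|_w.
\]
On $J$, the function $y$ thus differs from an affine function by at most $C_0\|S\|_w$. As $|J|\ge\frac13$, this gives $|y(t)|\le C_0(\|y\|+\|S\|_w)$. Since $|\nabla\Phi|\le C_0n$, we conclude that $|\nabla\eta|\le C_0(Q^{1/2}+n)$ a.e.\ on $I\times\Gamma_r$. For a.e.\ $t$, the oscillation of $\eta(t,\cdot)$ on $\Gamma_r$ is therefore at most $C_0(Q_r^{1/2}+n_r)$.

\emph{Step 3.} We bound $\eta(t,\cdot)$ by its minimum plus its oscillation on $\Gamma_r$. When the minimum is positive, we use it as $a$ in \eqref{eq:turn}. With the two previous steps and \eqref{eq:M}, this gives
\[
\pi\lambda^2\le\int_{\Gamma_r}\int_Iw\eta|p|^2\ed t\ed\theta\le\frac{C_0Q_r}{\sin^2\omega}+C_0\big(Q_r^{1/2}+n_r\big)M_r.
\]
Since $M_r=40\lambda$, the lemma follows.
\end{proof}

We now prove point (2). Fix a small $R$ and set $E(r)=\int_{D_R(v)\setminus D_r(v)}Q$. Then $-rE'(r)=Q_r$, and $E(r)\to\infty$ as $r\to0$ because $v\in\mc V$. In \eqref{eq:boch}, let $\chi$ tend to the product of $\mathbf 1_{\{|x-v|>r\}}$ with a fixed cut-off equal to $1$ on $B_R(v)$. By \eqref{eq:bounds}, Lemma \ref{lem:turn} and Young's inequality, for a.e.\ $r<R$,
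\[
E(r)\le C+2|F_r|\le C+C_0M_rQ_r^{1/2}+CM_rn_r\le\frac{C_0}{|\sin\omega|}Q_r+C(1+n_r^2).
\]
Define $\beta$ by $2\beta=|\sin\omega|/C_0$, with the last value of $C_0$. The inequality becomes
\[
(r^{2\beta}E)'\le Cr^{2\beta-1}(1+n_r^2).
\]
Since $\int_0^Rn_r^2\ed r/r\le C_0\int_Dn^2$, integrating from $r$ to $r_0<R$ yields
\[
E(r)\ge(r_0/r)^{2\beta}\big(E(r_0)-C\big),
\]
with $C$ independent of $r_0$. We choose $r_0$ such that $E(r_0)>C$. Next we apply \eqref{eq:cacc} with a cut-off which rises from $0$ to $1$ between the radii $r/2$ and $r$. For $r<r_0$ this gives
\[
c\,r^{-2\beta}\le E(r)\le C+\frac C{r^2}\int_{D_r(v)}M^2.
\]
Since $\rho\ge wM-C$, inequality \eqref{eq:blow} follows for $r<r_0$. It extends to all $r<1$ by increasing $C$.

\subsection{Convexity}

It remains to prove point (3). If $\mc V=\emptyset$, then $Q\in L^1(D)$ and $\rho$ is bounded. In particular $m\in L^2(\Omega)$, so \eqref{eq:CE} holds for all $\zeta\in H$. We take $\zeta=\dot\gamma\log(\rho+\varepsilon)$, integrate by parts in time, and let $\varepsilon\to0$. Since the mass is constant and $\nabla\rho=0$ a.e.\ on $\{\rho=0\}$, we obtain
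\[
\int_\Omega\dot\gamma\,p\cdot\nabla\rho=\dot\gamma(1)\Ent(\rho_1)-\dot\gamma(0)\Ent(\rho_0)-\int_I\ddot\gamma\,\Ent(\rho(t))\ed t.
\]
Let $d(t)=\mc E_1(\rho(t))-(1-t)\mc E_1(\rho_0)-t\mc E_1(\rho_1)$. Inequality \eqref{eq:boch} with $\chi=1$ then reads
\[
\int_\Omega\gamma\big(|S|^2+|\nabla\dot\rho|^2\big)\le\int_I\ddot\gamma(t)\,d(t)\ed t.
\]
By homogeneity this holds for every non-negative $\gamma\in C^2([0,1])$ vanishing at $0$ and $1$. The choice $\gamma=w$ gives \eqref{eq:global}. The function $d$ is continuous on $I$, because $\rho\in H^1_{loc}(I;H^1(D))$. Compactly supported weights show that $d$ is convex on $I$, and concave weights show that $d\le0$. Since $d(0)=d(1)=0$, the function $d$ is convex on $[0,1]$. \qed

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e. Metric measure spaces with Riemannian Ricci curvature bounded from below. \emph{Duke Math. J.}, 163(7):1405--1490, 2014.

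\bibitem{Aronsson} G. Aronsson. Construction of singular solutions to the $p$-harmonic equation and its limit equation for $p=\infty$. \emph{Manuscripta Math.}, 56:135--158, 1986.

\bibitem{BB00} J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge-Kantorovich mass transfer problem. \emph{Numer. Math.}, 84(3):375--393, 2000.

\bibitem{BB01} J.-D. Benamou and Y. Brenier. Mixed $L^2$-Wasserstein optimal mapping between prescribed density functions. \emph{J. Optim. Theory Appl.}, 111(2):255--271, 2001.

\bibitem{BBF} D. Boffi, F. Brezzi, and M. Fortin. \emph{Mixed finite element methods and applications}. Springer, 2013.

\bibitem{DS} S. Daneri and G. Savar\'e. Eulerian calculus for the displacement convexity in the Wasserstein distance. \emph{SIAM J. Math. Anal.}, 40(3):1104--1122, 2008.

\bibitem{GS} D. A. Gomes and T. Seneci. Displacement convexity for first-order mean-field games. \emph{Minimax Theory Appl.}, 3(2):261--284, 2018.

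\bibitem{GMST} P. J. Graber, A. R. M\'esz\'aros, F. J. Silva, and D. Tonon. The planning problem in mean field games as regularized mass transport. \emph{Calc. Var. Partial Differential Equations}, 58:115, 2019.

\bibitem{Grisvard} P. Grisvard. \emph{Elliptic problems in nonsmooth domains}. Pitman, 1985.

\bibitem{HL} S. Hu and Y. Li. Global $W^{2,1+\epsilon}$ regularity for potentials of optimal transport of non-convex planar domains. arXiv:2601.16707, 2026.

\bibitem{HMP} R. Hug, E. Maitre, and N. Papadakis. Multi-physics optimal transportation and image interpolation. \emph{ESAIM Math. Model. Numer. Anal.}, 49(6):1671--1692, 2015.

\bibitem{Lav} H. Lavenant. Unconditional convergence for discretizations of dynamical optimal transport. arXiv:1909.08790, 2019.

\bibitem{LCCS} H. Lavenant, S. Claici, E. Chien, and J. Solomon. Dynamical optimal transport on discrete surfaces. \emph{ACM Trans. Graph.}, 37(6):1--16, 2018.

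\bibitem{LS} H. Lavenant and F. Santambrogio. Optimal density evolution with congestion: $L^\infty$ bounds via flow interchange techniques and applications to variational mean field games. \emph{Comm. Partial Differential Equations}, 43(12):1761--1802, 2018.

\bibitem{McCann} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128(1):153--179, 1997.

\bibitem{MR} C. Mooney and A. Rakshit. Sobolev regularity for optimal transport maps of non-convex planar domains. arXiv:2306.08139, 2023.

\bibitem{Morrey} C. B. Morrey. \emph{Multiple integrals in the calculus of variations}. Springer, 1966.

\bibitem{NT} A. Natale and G. Todeschi. A mixed finite element discretization of dynamical optimal transport. arXiv:2003.04558, 2020.

\bibitem{OW} F. Otto and M. Westdickenberg. Eulerian calculus for the contraction in the Wasserstein distance. \emph{SIAM J. Math. Anal.}, 37(4):1227--1255, 2005.

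\bibitem{Porretta} A. Porretta. Regularizing effects of the entropy functional in optimal transport and planning problems. arXiv:2203.04856, 2022.

\bibitem{San} F. Santambrogio. \emph{Optimal transport for applied mathematicians}. Birkh\"auser, 2015.

\bibitem{SanDual} F. Santambrogio. Regularity via duality in calculus of variations and degenerate elliptic PDEs. \emph{J. Math. Anal. Appl.}, 457(2):1649--1674, 2018.

\bibitem{Toupin} R. A. Toupin. Saint-Venant's principle. \emph{Arch. Rational Mech. Anal.}, 18:83--96, 1965.

\end{thebibliography}
\end{document}
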